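\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{argmin}

\title{On the regularized subproblems with at most one\\ local-nonglobal minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regularized subproblem minimizes the sum of a quadratic function and a
regularizer $R$. Hsia, Sheu and Yuan proved that it has at most one
local-nonglobal minimizer when $R(x)=\frac{\sigma}{p}\|x\|^p$, $p>2$. In this
paper we determine all twice continuously differentiable regularizers of
superquadratic growth with this property, assuming neither symmetry nor
convexity. The property holds if and only if the second derivative of $R$ is
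valley-shaped along every line, and every point at which $R$ does not dominate
its quadratic Taylor polynomial lies on an ellipsoid where $\nabla R$ is affine.
For all such regularizers we give necessary and sufficient optimality conditions
for the global and the local-nonglobal minimizers. The ellipsoids need not be
concentric, but they must be if $R$ is a polynomial. We also prove a converse of
Mart\'{\i}nez's theorem: ellipsoids, solid or hollow, are the only compact trust
regions spanning $\R^n$, $n\ge2$, on which every quadratic function has at most
one local-nonglobal minimizer.
\end{abstract}

\section{Introduction}

Regularized Newton methods compute a step by minimizing a quadratic model plus
a term that penalizes long steps. In general form the subproblem is
\[
({\rm RS})\qquad \min_{x\in\R^n}\Big\{g(x)=\frac12x^THx+c^Tx+R(x)\Big\},
\]
where $H$ is symmetric and may be indefinite. Throughout, $n\ge2$, and a
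\emph{regularizer} is a function $R\in C^2(\R^n)$ with $R(x)/\|x\|^2\to+\infty$
as $\|x\|\to\infty$. The growth condition says exactly that $g$ is coercive for
all $H$ and $c$. The usual choice $R(x)=\frac\sigma p\|x\|^p$ with $\sigma>0$ and
$p>2$ gives the $p$-regularized subproblem (p-RS), which for $p=3$ is the cubic
regularization of \cite{NP,CGT}. We study the following property of $R$.
\begin{itemize}
\item[(M)] For all $H$ and $c$, (RS) has at most one local-nonglobal minimizer.
\end{itemize}

Mart\'{\i}nez \cite{Mar} discovered this property for the trust region
subproblem, that is, for quadratic minimization over a Euclidean ball or sphere.
Xia, Sheu, Fang and Xing \cite{XSFX} proved it for the double well potential
($p=4$). Hsia, Sheu and Yuan \cite{HSY} proved it for all $p>2$, together with
necessary and sufficient conditions for both kinds of minimizers. Wang and Xia
\cite{WX} later found the corresponding local condition for the trust region
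subproblem. Wang, Song and Xia \cite{WSX} showed for both problems that the
local-nonglobal minimum is the second smallest critical value. For convex
functions of $\|x\|^2$, the global theory is developed by Zeng and Pong
\cite{ZP}. The closest work on the local theory is that of Song, Xia and Liu
\cite{SXL}. They gave a sufficient condition on such a function for uniqueness
of the local-nonglobal minimizer, and examples with any finite number of them.

All these results assume that the regularizer depends only on a Euclidean norm,
so that the critical points are described by a scalar secular equation. Our paper
removes this assumption and gives a condition that is both necessary and
sufficient for (M). Call a continuous function $w:\R\to\R$ a \emph{valley} if,
for some $a\le b$, it is strictly decreasing on $(-\infty,a]$, constant on
$[a,b]$ and strictly increasing on $[b,\infty)$. The interval $[a,b]$ is its
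\emph{bottom}. Let $T_y$ be the second order Taylor polynomial of $R$ at $y$, and
define the \emph{core} of $R$ as the closed set
\[
C=\{y\in\R^n\mid R(x)\ge T_y(x)\ \text{for all }x\in\R^n\}.
\]
The condition has two parts.
\begin{itemize}
\item[(L)] For all $x$ and $u\ne0$, the function $s\mapsto u^T\nabla^2R(x+su)u$
is a valley.
\item[(E)] Every point outside $C$ lies on an ellipsoid on which $\nabla R$
coincides with an affine map.
\end{itemize}
For (p-RS) the core is $\{0\}$ and the ellipsoids are the spheres about the
origin. The results are listed below, with the theorems of \cite{HSY} numbered as
in the introduction of its arXiv version.
\begin{itemize}
\item Theorem \ref{thm:main}, the main result ({\it cf.} Theorem 4 in \cite{HSY};
the sufficient condition in \cite{SXL}): A regularizer has property (M) if and
only if it satisfies (L) and (E).

\item Theorems \ref{thm:global}--\ref{thm:unique} ({\it cf.} Theorems 1 and 3 in
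\cite{HSY}; Theorem 4.1 in \cite{WSX}): Each such regularizer determines a matrix
multiplier $\Lambda(x)$, which takes the place of $\sigma\|x\|^{p-2}I$. A
critical point $x$ is a global minimizer if and only if $H+\Lambda(x)\succeq0$.
It is a local-nonglobal minimizer if and only if
\[
H+\Lambda(x)\not\succeq0,\qquad\nabla^2g(x)\succ0,
\]
and then $g(x)$ is the second smallest critical value. Thus (M) alone forces
all these other properties of (p-RS).

\item Theorem \ref{thm:poly} ({\it cf.} \cite{XSFX} for degree four): A
polynomial regularizer has property (M) if and only if, up to an affine change of
variables and an added quadratic, it is $\rho(\|x\|)$ with $\rho''$ strictly
increasing on $[0,\infty)$. Example \ref{ex:shift} gives non-polynomial
regularizers with property (M) that have no such form.

\item Theorem \ref{thm:converse} ({\it cf.} \cite{Mar}): The theorem of
Mart\'{\i}nez holds for no compact set spanning $\R^n$ other than an ellipsoid or
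a solid ellipsoid. The uniqueness theorem of \cite{HSY} holds for no norm other
than those induced by an inner product. No smoothness is assumed here.
\end{itemize}

Lastly, we apply the theory to the constrained problem
\[
({\rm RS}_m)\qquad\min\{g(x)\mid l_i\le a_i^Tx\le u_i,\ i=1,\ldots,m\}.
\]
Property (M) passes to affine subspaces, so the enumeration used in \cite{HSY}
for $p=4$ extends to every regularizer with this property. This includes the case
$p\ne4$ left open in the arXiv version of \cite{HSY}.

\medskip\noindent{\bf Notations.}
The norm $\|\cdot\|$ is Euclidean. A \emph{quadratic} is a polynomial of degree
at most two. A \emph{solid ellipsoid} $B$ is the image of the closed unit ball
under an invertible affine map, and its boundary $\partial B$ is an
\emph{ellipsoid}. A \emph{secant} of $\partial B$ is a line that meets the
interior $\inte B$. A set \emph{spans} $\R^n$ if no affine hyperplane contains
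it. We write $A\succ(\succeq)\,0$ for a positive (semi)definite matrix.
Properties (M), (L) and (E) are invariant under invertible affine changes of
variables and under adding a quadratic to $R$. Under (L), the bottom of the
valley on a line is regarded as a segment of that line. It does not change when a
quadratic is added.

\section{Characterization of the Global Minimizers under (L) and (E)}

The sufficiency of the global optimality condition in \cite{HSY} is proved by
bounding $\|x\|^p$ from below by a quadratic that touches it along a sphere. We
show that (L) and (E) provide such minorants in general, beginning with one
variable.

\begin{lem}\label{lem:line}
Let $\varphi\in C^2(\R)$, and let $\varphi''$ be a valley with bottom $[a,b]$.
\begin{itemize}
\item[(i)] If $\varphi$ is not convex, it has at most three critical points and
at most two local minimizers.
\item[(ii)] Suppose $\varphi$ and $\varphi'$ vanish at $s_1<s_2$. Then
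$\varphi\ge0$. Either $\varphi$ is convex and vanishes on $[s_1,s_2]$, or
$\varphi$ is nonconvex and positive off $\{s_1,s_2\}$. In the second case
$\varphi''(s_1)>0$, $\varphi''(s_2)>0$ and $[a,b]\subset(s_1,s_2)$.
\item[(iii)] The difference between $\varphi$ and its second order Taylor
polynomial at $s$ is nonnegative on $\R$ if $s\in[a,b]$. Otherwise it takes
negative values arbitrarily near $s$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Since $\varphi''<0$ on $[a,b]$, it has at most two zeros. By Rolle's theorem
$\varphi'$ has at most three. Three local minimizers would be separated by two
further critical points.

(ii) The convex case is clear. Otherwise, Rolle's theorem gives a zero of
$\varphi'$ in $(s_1,s_2)$, and then two zeros $\eta_1<\eta_2$ of $\varphi''$ in
$(s_1,s_2)$. Hence $\varphi''<0$ on $(\eta_1,\eta_2)$ and $\varphi''>0$ off
$[\eta_1,\eta_2]$. By strict convexity, $\varphi>0$ on
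$(-\infty,\eta_1]\setminus\{s_1\}$ and on $[\eta_2,\infty)\setminus\{s_2\}$. By
concavity, $\varphi>0$ on $[\eta_1,\eta_2]$.

(iii) The second derivative of the difference is $\varphi''-\varphi''(s)$. It is
nonnegative if $s\in[a,b]$, and otherwise negative on a one-sided neighborhood of
$s$.
\end{proof}

We call an ellipsoid $E$ a \emph{contact ellipsoid} if there is a quadratic $q_E$
with $R=q_E$ on $E$ and $R>q_E$ off $E$. Then $\nabla R=\nabla q_E$ on $E$, so
$q_E$ is unique.

\begin{lem}\label{lem:contact}
Assume (L), and let $\nabla R$ be affine on the ellipsoid $E=\partial B$. Then
either $E$ is a contact ellipsoid, or $R$ is quadratic on $B$ and $B\subset C$.
\end{lem}
\begin{proof}
We may assume that $E$ is the unit sphere and $\nabla R(x)=Wx+b$ on $E$. For
orthonormal $e,f$, the integral of $\nabla R$ along the circle
$e\cos\theta+f\sin\theta$ is zero, and it equals $\pi(f^TWe-e^TWf)$. Thus $W$ is
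symmetric, and $\nabla R=\nabla q$ on $E$ for some quadratic $q$. As $E$ is
connected, we can adjust the constant term so that $G=R-q$ vanishes on $E$.

Lemma \ref{lem:line}(ii) applies to $G$ on every secant, so $G\ge0$ on $\R^n$. If
$G$ vanishes at an interior point of $B$, it vanishes on all chords through that
point, hence on $B$. Then $T_y=q\le R$ for all $y\in B$. Otherwise the second
case of Lemma \ref{lem:line}(ii) occurs on every secant, and $G>0$ off $E$.
\end{proof}

\begin{lem}\label{lem:nested}
Assume (L), and let $E=\partial B$ be a contact ellipsoid.
\begin{itemize}
\item[(a)] On every secant, $R-q_E$ is nonconvex and the bottom lies in
$\inte B$.
\item[(b)] $C\subset\inte B$.
\item[(c)] If $v$ is tangent to $E$ at $y$, then
$\nabla^2R(y)v=(\nabla^2q_E)v$.
\item[(d)] If $E'=\partial B'$ is a different contact ellipsoid, then
$B\subset\inte B'$ or $B'\subset\inte B$.
\end{itemize}
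\end{lem}
\begin{proof}
Part (a) follows from Lemma \ref{lem:line}(ii). A point $y\notin\inte B$ lies on
a secant but not in its bottom, so (b) follows from Lemma \ref{lem:line}(iii).
Differentiating $\nabla R=\nabla q_E$ along $E$ gives (c).

For (d), suppose $y\in E\cap E'$. Then $q_{E'}-q_E$ is a quadratic form in $x-y$
that is nonpositive for $x\in E$. The positive multiples of the vectors $x-y$,
$x\in E\setminus\{y\}$, fill an open half-space. Hence $q_{E'}\le q_E$
everywhere. By symmetry $q_{E'}=q_E$, so $E=E'$, a contradiction. Thus $E$ and
$E'$ are disjoint. The bottom of a common secant lies in both $\inte B$ and
$\inte B'$, so these interiors meet. Since $E$ and $E'$ are connected, one of
them encloses the other.
\end{proof}

For the rest of this section and in Section 3 we assume (L) and (E). By Lemmas
\ref{lem:contact} and \ref{lem:nested}, every $y\notin C$ lies on exactly one
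contact ellipsoid $E_y=\partial B_y$. Define
\[
q_y=\begin{cases}q_{E_y},&y\notin C,\\ T_y,&y\in C,\end{cases}
\qquad\Lambda(y)=\nabla^2q_y,\qquad A(y)=H+\Lambda(y),
\]
and $Q_y(x)=\frac12x^THx+c^Tx+q_y(x)$. Then $g\ge Q_y$, with equality at $y$. If
$y\notin C$, equality holds exactly on $E_y$. If $y$ is a critical point of $g$,
then
\begin{equation}\label{eq:Q}
Q_y(x)=g(y)+\frac12(x-y)^TA(y)(x-y).
\end{equation}

\begin{thm}\label{thm:global}
Assume (L) and (E). A point $y$ is a global minimizer of (RS) if and only if
$\nabla g(y)=0$ and $H+\Lambda(y)\succeq0$. The set of global minimizers is
connected or consists of two points.
\end{thm}
\begin{proof}
Sufficiency follows from $g\ge Q_y$ and \eqref{eq:Q}. Conversely, let $y$ be a
global minimizer. If $y\in C$, then $A(y)=\nabla^2g(y)\succeq0$. If $y\notin C$,
then $(x-y)^TA(y)(x-y)=2(g(x)-g(y))\ge0$ for $x\in E_y$. So the form is
nonnegative on a half-space, and $A(y)\succeq0$.

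If some global minimizer $y$ lies outside $C$, the set of global minimizers is
$E_y\cap(y+\ker A(y))$. This set is connected or has two points. Otherwise, let
$y,z\in C$ be distinct global minimizers. Then $R(z)=T_y(z)$ and $A(y)(z-y)=0$.
On the line through $y$ and $z$, the nonnegative function $R-T_y$ vanishes at
both points and has zero second derivative at $y$. By Lemma \ref{lem:line}(ii) it
vanishes between them. Hence the set of global minimizers is convex.
\end{proof}

We close this section with two examples. The first contains (p-RS).

\begin{exa}\label{ex:radial}
Let $R(x)=\rho(\|x\|)$, where $\rho\in C^2[0,\infty)$, $\rho'(0)=0$, and $\rho''$
is strictly increasing and unbounded. Put $\lambda(r)=\rho'(r)/r$. This is the
mean of $\rho''$ on $[0,r]$, so it is increasing and at most $\rho''(r)$. We have
$0\in C$ and $\nabla R(x)=\lambda(\|x\|)x$, which gives (E). Parametrize a line
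at distance $d$ from the origin by arc length $s$, so that $r=\|x\|$ equals
$\sqrt{d^2+s^2}$. The second derivative of $R$ along it is
\[
\theta\rho''(r)+(1-\theta)\lambda(r),\qquad\theta=s^2/r^2.
\]
As $|s|$ grows, $\rho''(r)$ and $\lambda(r)$ increase strictly, and the weight
$\theta$ of the larger one does not decrease. So (L) holds. Here
$\Lambda(x)=\lambda(\|x\|)I$, which is $\sigma\|x\|^{p-2}I$ for (p-RS).
\end{exa}

\begin{exa}\label{ex:shift}
Let $p\ge7$ and $b\in\R^n$ with $0<\|b\|\le1$. Put
$t=t(x)=b^Tx+\sqrt{(b^Tx)^2+\|x\|^2}$, the nonnegative root of
$\|x\|^2+2tb^Tx-t^2=0$, and
\[
R(x)=\int_0^{t}\tau^{p-3}\big(\|x\|^2+2\tau b^Tx-\tau^2\big)\,d\tau
=\frac{t^{p-2}\|x\|^2}{p-2}+\frac{2t^{p-1}b^Tx}{p-1}-\frac{t^p}{p}.
\]
This function is positively homogeneous of degree $p$, and it is smooth and
positive off the origin. Hence it is a regularizer and $0\in C$. Its gradient
\[
\nabla R(x)=\frac{2t^{p-2}}{p-2}\,x+\frac{2t^{p-1}}{p-1}\,b
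\]
is affine on each level set of $t$, which is the sphere
$\|x+tb\|^2=t^2(1+\|b\|^2)$. So (E) holds.

Let $\varphi$ be the restriction of $R$ to a line with unit direction $u$. Write
$\beta=b^Tu$ and $D=t-b^Tx$. For $x\ne0$ the equation for $t$ gives $D>t/2$, and
differentiating it along the line gives $Dt'=x^Tu+t\beta$ and
$Dt''=1+2\beta t'-t'^2$. Therefore
\[
\frac{\varphi''}{2}=\frac{t^{p-2}}{p-2}+t^{p-3}Dt'^2,\qquad
\frac{\varphi'''}{2}=t^{p-3}t'\Big[3+3\beta t'+\Big((p-3)\frac Dt-1\Big)t'^2\Big].
\]
The bracket is at least $3-3|t'|+t'^2>0$, so $\varphi'''$ has the sign of $t'$.
On the line, $t$ is convex and coercive and takes each value at most twice. Thus
(L) holds.

By homogeneity $R$ is not quadratic near $0$, so by Lemma \ref{lem:contact} the
spheres above are its contact ellipsoids. Their centers $-tb$ are distinct. If
$R$ were a quadratic plus a function of $\|S(x-x_0)\|$ with $S$ invertible,
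Lemmas \ref{lem:contact} and \ref{lem:nested} would force every contact
ellipsoid to have center $x_0$. So $R$ has no such form.
\end{exa}

\section{Characterization of the Local-Nonglobal Minimizer under (L) and (E)}

In place of a secular function, we use the restrictions of $g$ to suitable lines.
We first show that the second order sufficient condition is necessary at a
local-nonglobal minimizer.

\begin{thm}\label{thm:local}
Assume (L) and (E). A point $x$ is a local-nonglobal minimizer of (RS) if and
only if
\[
\nabla g(x)=0,\qquad\nabla^2g(x)\succ0,\qquad H+\Lambda(x)\not\succeq0.
\]
In that case $x\notin C$, and $H+\Lambda(x)$ has one negative and $n-1$ positive
eigenvalues.
\end{thm}
\begin{proof}
Sufficiency is clear from Theorem \ref{thm:global}. Let $x$ be a local-nonglobal
minimizer and $A=A(x)$. Then $\nabla g(x)=0$ and $\nabla^2g(x)\succeq0$, while
$A\not\succeq0$ by Theorem \ref{thm:global}. In particular $A\ne\nabla^2g(x)$, so
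$x\notin C$. Suppose $\nabla^2g(x)u=0$ for some $u\ne0$. There are two cases.
\begin{itemize}
\item[(a)] $u$ is not tangent to $E_x$ at $x$. Then $x+\R u$ is a secant, and $x$
is not in its bottom by Lemma \ref{lem:nested}(a). The second order Taylor
polynomial of $g$ at $x$ is constant on this line. By Lemma \ref{lem:line}(iii),
$x$ is not a local minimizer, a contradiction.
\item[(b)] $u$ is tangent to $E_x$ at $x$. Then $Au=0$ by Lemma
\ref{lem:nested}(c). Let $v$ point from $x$ into $\inte B_x$. For small
$\varepsilon>0$, the line $x+\varepsilon v+\R u$ meets $E_x$ at some point
$z_\varepsilon$. Since $E_x$ is compact and meets $x+\R u$ only at $x$, we have
$z_\varepsilon\to x$ as $\varepsilon\to0$. By \eqref{eq:Q}, for small
$\varepsilon$,
\[
0\le g(z_\varepsilon)-g(x)=Q_x(z_\varepsilon)-g(x)=\tfrac12\varepsilon^2v^TAv .
\]
Such vectors $v$ fill an open half-space, so $A\succeq0$, a contradiction.
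\end{itemize}
Hence $\nabla^2g(x)\succ0$. By Lemma \ref{lem:nested}(c), $A$ is positive
definite on the tangent hyperplane. Together with $A\not\succeq0$, this gives the
signs of its eigenvalues.
\end{proof}

For (p-RS), the statement on eigenvalues says that $-\sigma\|x\|^{p-2}$ lies
strictly between the two smallest eigenvalues of $H$. There, as shown in
\cite{HSY}, $\nabla^2g(x)\succ0$ holds exactly when the secular function has
positive derivative. So Theorem \ref{thm:local} contains Theorem 3 of \cite{HSY}.

\begin{thm}\label{thm:unique}
Assume (L) and (E), and let $x$ be a local-nonglobal minimizer of (RS). If
$y\ne x$ is a critical point that is not a global minimizer, then
$y\in\inte B_x$ and $g(y)>g(x)$. In particular, (RS) has at most one
local-nonglobal minimizer.
\end{thm}
\begin{proof}
Suppose $y\notin\inte B_x$. If $y\in E_x$, then
$A(x)(y-x)=\nabla Q_x(y)=\nabla g(y)=0$, although $A(x)$ is nonsingular. So
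$y\notin B_x$. By Lemma \ref{lem:nested}(b) and (d), $y\notin C$ and
$x\in\inte B_y$. Put $u=x-y$ and $A=A(y)$. By Theorem \ref{thm:global},
$A\not\succeq0$.
\begin{itemize}
\item[(a)] Suppose $u^TAu>0$. Take $w_0$ with $w_0^TAw_0<0$ and set
$w=w_0-\frac{u^TAw_0}{u^TAu}u$. Then $w^TAu=0$ and $w^TAw<0$. By \eqref{eq:Q},
\[
(R-q_y)(x+sw)=g(x+sw)-Q_y(x)-\tfrac12s^2w^TAw ,
\]
and this function of $s$ has a local minimizer at $0$. It has two more at the
points where the secant $x+\R w$ meets $E_y$. It is nonconvex by Lemma
\ref{lem:nested}(a), so Lemma \ref{lem:line}(i) is contradicted.
\item[(b)] Suppose $u^TAu\le0$. Let $\varphi(s)=g(y+su)$, and let $\tau>1$
satisfy $y+\tau u\in E_y$. Then
\[
\varphi(\tau)=g(y)+\tfrac12\tau^2u^TAu\le Q_y(x)<\varphi(1).
\]
Since $1$ is a strict local minimizer, $\varphi$ is nonconvex and attains its
maximum over $[1,\tau]$ at an interior point. By coercivity it attains its
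minimum over $[1,\infty)$ at another point of $(1,\infty)$. Together with $0$ and
$1$, these are four critical points, contradicting Lemma \ref{lem:line}(i).
\end{itemize}
Thus $y\in\inte B_x$. Now put $v=y-x$. If $v^TA(x)v\ge0$, then
$g(y)>Q_x(y)\ge g(x)$. Otherwise let $\psi(s)=g(x+sv)$, and let $\tau>1$ satisfy
$x+\tau v\in E_x$. By \eqref{eq:Q},
\[
\psi(\tau)<Q_x(y)<\min\{\psi(0),\psi(1)\}.
\]
So $\psi$ is nonconvex and has a critical point in $(1,\infty)$, besides $0$ and
$1$. By Lemma \ref{lem:line}(i) it has none in $(0,1)$. As $\psi''(0)>0$, we get
$g(y)=\psi(1)>\psi(0)=g(x)$.

Finally, of two local-nonglobal minimizers each would have a larger value than
the other, which is impossible.
\end{proof}

\section{Characterization of the Regularizers}

\subsection{Necessity of (L) and (E)}

We now recover the ellipsoids from property (M) alone. To treat constraint sets
at the same time, let $\mathcal F$ be the class of lower semicontinuous functions
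$F:\R^n\to\R\cup\{+\infty\}$, not identically $+\infty$, with
$F(x)/\|x\|^2\to+\infty$. Property (M) makes sense for $F\in\mathcal F$, local
minimizers being required to have finite value. Say that a compact set
\emph{splits} if it is the union of three disjoint nonempty compact sets, and
consider the following property of $F$.
\begin{itemize}
\item[(P)] There is no quadratic $q$ for which $\{F+q\le0\}$ splits.
\end{itemize}
A nonempty compact set $Z$ has property (P) if its indicator function does, that
is, if no set $Z\cap\{q\le0\}$ splits. This notion is modeled on Banchoff's
two-piece property \cite{Ban}. Part (c) of the next lemma adapts the top-set
argument from Kuiper's theory of tight immersions; see \cite{CR}.

\begin{lem}\label{lem:P}
Let $F\in\mathcal F$.
\begin{itemize}
\item[(a)] If $F$ has property (M), it has property (P).
\item[(b)] If $F$ has property (P) and $V$ is an affine subspace, then no set
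$V\cap\{F+q\le0\}$ splits.
\item[(c)] If $F$ has property (P), so does $\argmin(F+q)$ for every quadratic
$q$.
\end{itemize}
\end{lem}
\begin{proof}
Suppose compact sets $K_j$ decrease to a set that splits, and let $O_1,O_2,O_3$
be disjoint bounded open neighborhoods of the three pieces. For large $j$ we have
$K_j\subset O_1\cup O_2\cup O_3$, and so $K_j$ splits.

(a) Suppose $\{F+q\le0\}$ splits. By this observation,
$\{F+q\le\delta\}\subset\bigcup O_i$ for some $\delta>0$. The finite concave
function $c\mapsto\min_x(F(x)+q(x)+c^Tx)$ is differentiable almost everywhere,
and every minimizer is a supergradient of it. So we can choose $c$ such that the
minimizer is unique and $|c^Tx|<\delta/2$ on $\bigcup\overline{O_i}$. A minimizer
of $F+q+c^Tx$ over $\overline{O_i}$ satisfies $F+q<\delta$, and hence lies in
$O_i$. This gives three local minimizers, at most one of which is global.

(b) Apply the observation to $K_j=\{F+q+j\operatorname{dist}(\cdot,V)^2\le0\}$.

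(c) Let $\mu=\min(F+q)$ and let $k$ be a quadratic. The sets
$K_j=\{F+q-\mu+k/j\le0\}$ decrease to $\argmin(F+q)\cap\{k\le0\}$, and none of
them splits.
\end{proof}

We use John's theorem \cite{John} in the following form. If a compact set $Z$
spans $\R^n$, then after an affine change of variables $Z$ lies in the unit ball,
and there are unit vectors $z_i\in Z$ and weights $\mu_i>0$ with
$\sum\mu_iz_i=0$ and $\sum\mu_iz_iz_i^T=I$. The change of variables can be taken
linear if $Z=-Z$. The two identities imply that the $z_i$ span $\R^n$.

\begin{lem}\label{lem:sets}
A compact set $Z$ that spans $\R^n$ and has property (P) is an ellipsoid or a
solid ellipsoid.
\end{lem}
\begin{proof}
Put $Z$ in the position of John's theorem, and let $Z_0$ be its intersection with
the unit sphere. Then $Z_0$ spans $\R^n$. It is the set of minimizers of
$-\|x\|^2$ on $Z$, so it has property (P).

Take three points of $Z_0$. Let $V$ be their plane and $\Gamma$ the circle
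through them. Suppose $\Gamma\not\subset Z_0$. Let $z_1\ne z_2$ be the endpoints
of a component of $\Gamma\setminus Z_0$, and let $z_3$ be another point of
$\Gamma\cap Z_0$. Choose an affine function $\ell_1$ that vanishes at $z_1,z_2$
and is positive at $z_3$. Choose an affine function $\ell_2$ that vanishes at
$z_3$ and is positive on the rest of $\Gamma$. Then
\[
V\cap Z_0\cap\{\ell_1\ell_2\le0\}=\{z_1,z_2,z_3\},
\]
contradicting Lemma \ref{lem:P}(b). Thus $Z_0$ contains the circle through any
three of its points. Stereographic projection from a point of $Z_0$ maps the rest
of $Z_0$ onto a set containing the line through any two of its points, that is,
onto an affine subspace of $\R^{n-1}$. Since $Z_0$ spans $\R^n$, this subspace is
all of $\R^{n-1}$. So $Z_0$ is the whole sphere.

Suppose $Z$ also contains an interior point $x$ of the ball. Parametrize any
chord through $x$ by $s\in[s_1,s_2]$, with $x$ at $s=0$. If some $s^*\in(0,s_2)$
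were missing from $Z$, the points of $Z$ on this line with $s(s_1-s)\le0$ would
split into $\{s_1\}$, a part in $[0,s^*)$ and a part in $(s^*,s_2]$. The same
argument applies on the other side of $x$. Hence $Z$ contains every chord through
$x$, and so it is the ball.
\end{proof}

\begin{lem}\label{lem:L}
A regularizer with property (M) satisfies (L).
\end{lem}
\begin{proof}
Let $\varphi$ be the restriction of $R$ to a line, and $w=\varphi''$. We first
show that $w$ is quasiconvex. If not, there are $s_1<s_2<s_3$ such that $s_2$
maximizes $w$ on $[s_1,s_3]$ and $w(s_1),w(s_3)<w(s_2)$. Let $\psi$ be $\varphi$
minus its second order Taylor polynomial at $s_2$. On $[s_1,s_3]$ we have
$\psi''\le0$, strictly near both ends, so $\psi(s_1),\psi(s_3)<0$. For small
$\varepsilon>0$, the compact set $\{\psi(s)+\varepsilon(s-s_2)^2\le0\}$ contains
$s_1$ and $s_3$ and has $s_2$ as an isolated point. It therefore splits,
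contradicting Lemma \ref{lem:P}(a) and (b).

By the growth of $R$, $w$ is unbounded above on both half-lines. Hence its
minimizers form a compact interval $[a,b]$, and $w$ is monotone on either side.
It remains to prove strictness. By symmetry, suppose that $w$ is constant on
$J=(s_1,s_2)$, where $b<s_1<s_2<\infty$. Choose coordinates in which
$\varphi(s)=R(se_1)$.

We claim that $h_j(s)=\partial_jR(se_1)$ is affine on $J$ for each $j\ge2$. Let
$\chi(s)=1$ or $\chi(s)=s$, and put
$\varphi_\varepsilon(s)=R(se_1+\varepsilon\chi(s)e_j)$. This is again a
restriction of $R$ to a line, so $\varphi_\varepsilon''$ is quasiconvex. For
small $|\varepsilon|$ we have
$\varphi_\varepsilon''(b)<\varphi_\varepsilon''(s_1)$, so
$\varphi_\varepsilon''$ is nondecreasing on $[s_1,\infty)$. The third divided
difference of $\varphi_\varepsilon$ at any four points of $J$ is therefore
nonnegative, and it is zero at $\varepsilon=0$. Its derivative at $\varepsilon=0$
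must vanish, and this derivative is the third divided difference of $\chi h_j$.
Thus both $h_j(s)$ and $sh_j(s)$ are polynomials of degree at most two on $J$,
which proves the claim.

Let $\hat\varphi$ and $\hat h_j$ be the polynomials that agree with $\varphi$ and
$h_j$ on $J$. Then $q(x)=\hat\varphi(x_1)+\sum_{j\ge2}x_j\hat h_j(x_1)$ is a
quadratic, and $R-q$ vanishes together with its gradient on $Je_1$. By Taylor's
theorem in $x_2,\ldots,x_n$, for large $\kappa$ the function
\[
g=R-q+\kappa\sum_{j\ge2}x_j^2
\]
is nonnegative on a neighborhood of $Je_1$. So every point of $Je_1$ is a local
minimizer with value zero. None is global, because
\[
g(be_1)=\int_b^{s_1}(s-b)\big(w(s)-w(s_1)\big)\,ds<0 .
\]
This contradicts (M).
\end{proof}

The ellipsoids will be obtained from best one-sided $L^1$ approximation by
quadratics, a classical device in one variable \cite{BD}.

\begin{lem}\label{lem:dense}
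If a regularizer has property (M), the union of its core and its contact
ellipsoids is dense in $\R^n$.
\end{lem}
\begin{proof}
Let $\Omega$ be an open ball. The quadratics $q\le R$ form a nonempty closed
subset of a finite-dimensional space. So one of them, $q$, minimizes
$\int_\Omega(R-q)=\|R-q\|_{L^1(\Omega)}$. Let $Z=\{R=q\}$, a compact set. We
claim that for every quadratic $k$,
\begin{equation}\label{eq:dual}
k\le0\ \text{on }Z\quad\Longrightarrow\quad\int_\Omega k\le0 .
\end{equation}
If not, choose $\delta>0$ with $\int_\Omega(k-\delta)>0$. The closed set
$\{k\ge\delta\}$ misses $Z$. By the growth of $R$, the ratio
$(R-q)/(1+\|x\|^2)$ is bounded below on this set by a positive constant. Hence
$q+\varepsilon(k-\delta)\le R$ on $\R^n$ for small $\varepsilon>0$, contradicting
the choice of $q$.

Applying \eqref{eq:dual} to squares of affine functions shows that $Z$ is
nonempty and spans $\R^n$. As $Z=\argmin(R-q)$, Lemmas \ref{lem:P} and
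\ref{lem:sets} give $Z=B$ or $Z=\partial B$ for a solid ellipsoid
$B=\{k_0\le0\}$, where $k_0$ is a strictly convex quadratic. In the first case
$T_y=q$ for all $y\in B$, so $Z\subset C$. In the second case $Z$ is a contact
ellipsoid. If $Z$ missed $\Omega$, then either $k_0>0$ on $\Omega$, or
$Z=\partial B$ and $k_0<0$ on $\Omega$. Then $k_0$ or $-k_0$ would violate
\eqref{eq:dual}. So $Z$ meets $\Omega$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $R$ be a regularizer on $\R^n$, $n\ge2$. Then (RS) has at most one
local-nonglobal minimizer for all $H$ and $c$ if and only if $R$ satisfies (L)
and (E).
\end{thm}
\begin{proof}
Sufficiency is Theorem \ref{thm:unique}. Assume (M). Then (L) holds by Lemma
\ref{lem:L}, so Lemma \ref{lem:nested} is available. Let $y\notin C$. Since $C$
is closed, Lemma \ref{lem:dense} shows that the contact ellipsoids cover a dense
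subset of a neighborhood of $y$.

Suppose first that $y\in\inte B$ for every contact ellipsoid $\partial B$, and
let $K$ be the intersection of all these $B$. It is convex and contains $y$, and
its interior meets no contact ellipsoid. A nonempty interior would have points
arbitrarily near $y$, contrary to density. So $K$ lies in a hyperplane. Consider
a line through $y$ not contained in that hyperplane. By Lemma
\ref{lem:nested}(a) its bottom lies in $K$, and therefore equals $\{y\}$. By
Lemma \ref{lem:line}(iii), $R\ge T_y$ on the line. By continuity $R\ge T_y$ on
$\R^n$, contradicting $y\notin C$.

Hence $y\notin\inte B_0$ for some contact ellipsoid $\partial B_0$. If
$y\in\partial B_0$ we are done, so let $y\notin B_0$. By density there is a
simplex that has $y$ in its interior and has its vertices on contact ellipsoids.
By Lemma \ref{lem:nested}(d), the largest of these ellipsoids, $\partial B'$,
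satisfies $y\in\inte B'$. Choose $y_j\to y$ on contact ellipsoids
$\partial B_j$. For large $j$, Lemma \ref{lem:nested}(d) gives
$B_0\subset B_j\subset B'$.

Write $\partial B_j=\{z_j+S_j\theta\mid\|\theta\|=1\}$ with $S_j\succ0$. The two
inclusions show that $z_j$, $S_j$ and $S_j^{-1}$ are bounded. Along a
subsequence, $z_j\to z$ and $S_j\to S\succ0$, and the limit ellipsoid passes
through $y$. Each map $\theta\mapsto\nabla R(z_j+S_j\theta)$ is affine on the
unit sphere, and so is their limit. This proves (E).
\end{proof}

Neither condition can be omitted. The function $\sum x_i^4$ satisfies (L), but it
fails (P) and hence (M), because $\sum(x_i^2-1)^2$ has $2^n$ isolated zeros. A
regularizer $\rho(\|x\|)$ with $\rho''\ge\rho''(0)$ satisfies (E), but it fails
(L) if $\rho''$ is not monotone.

\subsection{Polynomials, Norms and Trust Regions}

For polynomials, the freedom seen in Example \ref{ex:shift} disappears.

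\begin{thm}\label{thm:poly}
A polynomial regularizer has property (M) if and only if
\[
R(x)=\rho(\|S(x-x_0)\|)+q(x),
\]
where $S$ is invertible, $q$ is a quadratic, and $\rho$ is an even polynomial
with $\rho''$ strictly increasing on $[0,\infty)$.
\end{thm}
\begin{proof}
Sufficiency follows from Example \ref{ex:radial} and Theorem \ref{thm:unique}.
Assume (M), so that (L) and (E) hold. The third derivatives of $R$ vanish on $C$,
and $R$ is not a quadratic. So $C$ is nowhere dense, and the contact ellipsoids
cover a dense set.

A polynomial that vanishes on an ellipsoid is divisible by the quadratic defining
it. To see this for the unit sphere, divide by $x^Tx-1$ with respect to $x_n$.
The remainder is affine in $x_n$ and has two zeros whenever
$x_1^2+\cdots+x_{n-1}^2<1$, so it is zero.

Let $E=\{k=0\}$ and $E'=\{k'=0\}$ be contact ellipsoids with defining quadratics
$k,k'$, where $E'$ encloses $E$. The quadratic $\Delta=q_{E'}-q_E$ is negative on
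$E$ and positive on $E'$. It is therefore strictly convex on every secant of $E$,
so $\nabla^2\Delta\succ0$. Its only critical point in $\mathbb C^n$ is its real
minimizer, where $\Delta<0$. Now $R-q_E$ and its partial derivatives are
divisible by $k$, while $R-q_{E'}$ and its partial derivatives are divisible by
$k'$. At a common complex zero of $k$ and $k'$ we would get $\Delta=0$ and
$\nabla\Delta=0$. Hence there is no such zero.

Normalize $k(x)=x^Tx-1$. For orthonormal $e,f$, the Laurent polynomial
\[
\zeta\longmapsto k'\Big(\frac{\zeta+\zeta^{-1}}2\,e+\frac{\zeta-\zeta^{-1}}{2i}\,f\Big)
\]
has no zero in $\mathbb C\setminus\{0\}$, so it is a monomial. It is real for
$|\zeta|=1$, so it is constant. Thus $k'$ is constant on the unit sphere, and
$E'$ is a concentric sphere. We may therefore assume that all contact ellipsoids
are spheres about the origin.

For a dense set of radii $r>0$ we now have
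\begin{equation}\label{eq:spheres}
R(x)=\tfrac12x^TW_rx+b_r^Tx+\gamma_r,\qquad\nabla R(x)=W_rx+b_r
\qquad(\|x\|=r),
\end{equation}
with $W_r$ symmetric. The formulas $b_r=\frac12(\nabla R(re_1)+\nabla R(-re_1))$
and $W_re_j=(\nabla R(re_j)-b_r)/r$, and the first identity at $x=re_1$, define
$b_r,W_r,\gamma_r$ as smooth functions of $r>0$. By continuity,
\eqref{eq:spheres} holds for all $r>0$. Put $x=r\theta$ in the first identity,
differentiate in $r$ and use the second. This gives
\[
\tfrac12r^2\theta^TW_r'\theta+r\,\theta^Tb_r'+\gamma_r'=0\qquad(\|\theta\|=1).
\]
Hence $b_r'=0$ and $W_r'$ is a multiple of $I$. So
$R(x)-\frac12x^TW_1x-b_1^Tx=\rho(\|x\|)$ for an even polynomial $\rho$. By (L) on
a line through the origin, $\rho''$ is a valley. Being an even polynomial, it is
strictly increasing on $[0,\infty)$.
\end{proof}

In particular, the only quartic regularizers with property (M) are the double
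well potentials $\|S(x-x_0)\|^4+q(x)$.

Regularization by powers of general, possibly nonsmooth, norms is studied in
\cite{GT}. Since Lemmas \ref{lem:P} and \ref{lem:sets} require no smoothness,
they decide property (M) in this case and for general trust regions.

\begin{thm}\label{thm:converse}
Let $n\ge2$.
\begin{itemize}
\item[(a)] Let $Z$ be a compact set spanning $\R^n$. Every quadratic has at most
one local-nonglobal minimizer on $Z$ if and only if $Z$ is an ellipsoid or a
solid ellipsoid.
\item[(b)] Let $N$ be a norm on $\R^n$ and $p>2$. Then $N^p$ has property (M) if
and only if $N$ is induced by an inner product.
\end{itemize}
\end{thm}
\begin{proof}
After a change of variables, the ``if'' statements are the uniqueness theorems of
\cite{Mar} for Euclidean balls and spheres and of \cite{HSY} for (p-RS). The
converse in (a) follows from Lemma \ref{lem:P}(a), applied to the indicator
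function of $Z$, and Lemma \ref{lem:sets}.

For the converse in (b), put the unit ball of $N$ in the position of John's
theorem. Then $N(x)\ge\|x\|$, and $Z=\{x\mid N(x)=\|x\|=1\}$ spans $\R^n$.
Moreover
\[
N(x)^p-\frac p2\|x\|^2\ \ge\ \|x\|^p-\frac p2\|x\|^2\ \ge\ 1-\frac p2,
\]
with equality throughout exactly on $Z$. By Lemmas \ref{lem:P} and
\ref{lem:sets}, $Z$ is an ellipsoid. It is contained in the unit sphere, so it
equals that sphere, and $N=\|\cdot\|$.
\end{proof}

\section{(RS) under Linear Inequality Constraints}

A local minimizer on a subspace need not be a local minimizer on $\R^n$.
Nevertheless, Theorem \ref{thm:main} shows that property (M) is inherited by
subspaces.

\begin{lem}\label{lem:sub}
Let the regularizer $R$ have property (M), and let $V$ be a nonempty affine
subspace. Then $g|_V$ has at most one local-nonglobal minimizer, and its set of
global minimizers has at most two connected components.
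\end{lem}
\begin{proof}
The case $\dim V=0$ is trivial, and the case $\dim V=1$ follows from (L) and
Lemma \ref{lem:line}(i). Let $\dim V\ge2$. Clearly $R|_V$ satisfies (L). To check
(E), let $y\in V$. If $y\in C$, then $y$ is in the core of $R|_V$. If $y\notin C$
and $V$ is tangent to $E_y$, then $T_y=q_y\le R$ on $V$ by Lemma
\ref{lem:nested}(c), with the same conclusion. Otherwise $V\cap E_y$ is an
ellipsoid of $V$ through $y$ on which the gradient of $R|_V$ is affine. Now apply
Theorems \ref{thm:global} and \ref{thm:unique} on $V$.
\end{proof}

We follow the face enumeration of \cite{BM,HS,HSY}. For each $i$, impose
$a_i^Tx=l_i$, or $a_i^Tx=u_i$, or no equation. This defines at most $3^m$
nonempty affine subspaces $V$. For each of them, list the local-nonglobal
minimizer of $g|_V$, if there is one, and one arbitrary point from each component
of $\argmin_Vg$.

\begin{thm}\label{thm:faces}
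Let the regularizer $R$ have property (M), and let $({\rm RS}_m)$ be feasible.
Then the list has at most $3^{m+1}$ points and contains a global minimizer of
$({\rm RS}_m)$.
\end{thm}
\begin{proof}
The count follows from Lemma \ref{lem:sub}. Choose a global minimizer $x^*$ of
$({\rm RS}_m)$ with the largest number of active indices, and let $V$ be defined
by its active equations. Then $x^*$ is a local minimizer of $g|_V$. If it is not
global on $V$, it is listed. Otherwise let $X$ be its component in
$\argmin_Vg$. Every feasible point of $X$ solves $({\rm RS}_m)$, so by the choice
of $x^*$ it satisfies the remaining inequalities strictly. The feasible part of
$X$ is thus nonempty, open and closed in $X$. Hence all of $X$ is feasible,
including its listed point.
\end{proof}

For $R(x)=\frac\sigma p\|x\|^p$ with any $p>2$, the listed points are easy to
compute. Write $V=\{x_0+Uz\}$ with $U^TU=I$, $U^Tx_0=0$ and
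$U^THU={\rm Diag}(\alpha_i)$. Put $d=\|x_0\|$ and $\gamma=U^T(Hx_0+c)$. The
critical points of $g|_V$ are the solutions of
\[
(\alpha_i+\lambda)z_i=-\gamma_i\ \text{ for all }i,\qquad
d^2+\|z\|^2=(\lambda/\sigma)^{\frac2{p-2}},\qquad\lambda\ge0 .
\]
If $\lambda$ is $0$ or some $-\alpha_i$, the solutions form an explicit sphere in
an affine subspace, possibly empty or a single point. Any other $\lambda$ is a
root of
\[
\log\Big(d^2+\sum_i\frac{\gamma_i^2}{(\alpha_i+\lambda)^2}\Big)
-\frac2{p-2}\log\frac\lambda\sigma ,
\]
and there is no such $\lambda$ if $d=0$ and $\gamma=0$. Sums of log-convex
functions are log-convex. So this function is strictly convex on each of the at
most $n+1$ intervals into which the numbers $-\alpha_i$ divide $(0,\infty)$. The
critical set therefore has $O(n)$ components, $g$ is constant on each, and it
suffices to list one point from each. Consequently, for fixed $m$ and every
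$p>2$, the problem is solvable in polynomial time, provided that eigenvalue
decompositions and roots of these univariate convex functions are taken to be
computable, as is implicit in \cite{HSY}. We make no claim about bit complexity.

\section{Conclusions}

We have shown that conditions (L) and (E) are necessary and sufficient for a
$C^2$ regularizer of superquadratic growth to allow at most one local-nonglobal
minimizer for every quadratic model. Every such regularizer also shares with
(p-RS) the semidefinite criterion for global optimality, the nondegeneracy of the
local-nonglobal minimizer, and the position of its value as the second smallest
critical value. The class contains regularizers whose contact ellipsoids are not
concentric, while its polynomial members are radial up to an affine map and a
quadratic. Among nonsmooth and extended-valued regularizers we have settled the
powers of norms and the indicator functions of compact spanning sets. We do not
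know a complete description of the lower semicontinuous regularizers with
property (M).

\begin{thebibliography}{99}
\bibitem{Ban} T. F. Banchoff, The spherical two-piece property and tight surfaces
in spheres, J. Differential Geom. 4 (1970), 193--205.

\bibitem{BM} D. Bienstock and A. Michalka, Polynomial solvability of variants of
the trust-region subproblem, Proc. 25th ACM-SIAM Symposium on Discrete Algorithms
(2014), 380--390.

\bibitem{BD} R. Bojanic and R. DeVore, On polynomials of best one sided
approximation, Enseign. Math. 12 (1966), 139--164.

\bibitem{CGT} C. Cartis, N. I. M. Gould and Ph. L. Toint, Adaptive cubic
regularisation methods for unconstrained optimization. Part I, Math. Program. 127
(2011), 245--295.

\bibitem{CR} T. E. Cecil and P. J. Ryan, Tight and Taut Immersions of Manifolds,
Pitman, 1985.

\bibitem{GT} S. Gratton and Ph. L. Toint, Adaptive regularization minimization
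algorithms with non-smooth norms and Euclidean curvature, arXiv:2105.07765.

\bibitem{HS} Y. Hsia and R. L. Sheu, Trust region subproblem with a fixed number
of additional linear inequality constraints has polynomial complexity, preprint,
2013.

\bibitem{HSY} Y. Hsia, R. L. Sheu and Y. Yuan, On the $p$-regularized trust
region subproblem, arXiv:1409.4665. Revised as: Theory and application of
$p$-regularized subproblems for $p>2$, Optim. Methods Softw. 32 (2017),
1059--1077.

\bibitem{John} F. John, Extremum problems with inequalities as subsidiary
conditions, in: Studies and Essays Presented to R. Courant, Interscience, 1948,
187--204.

\bibitem{Mar} J. M. Mart\'{\i}nez, Local minimizers of quadratic functions on
Euclidean balls and spheres, SIAM J. Optim. 4 (1994), 159--176.

\bibitem{NP} Y. Nesterov and B. T. Polyak, Cubic regularization of Newton method
and its global performance, Math. Program. 108 (2006), 177--205.

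\bibitem{SXL} M. Song, Y. Xia and H. Liu, Local optimality conditions for a
family of hidden convex optimization, INFORMS J. Optim. (2023),
doi:10.1287/ijoo.2023.0089; arXiv:2109.03110.

\bibitem{WSX} J. Wang, M. Song and Y. Xia, Trust-region and $p$-regularized
subproblems: local nonglobal minimum is the second smallest objective function
value among all first-order stationary points, arXiv:2108.07963.

\bibitem{WX} J. Wang and Y. Xia, Closing the gap between necessary and sufficient
conditions for local nonglobal minimizer of trust region subproblem, SIAM J.
Optim. 30 (2020), 1980--1995.

\bibitem{XSFX} Y. Xia, R. L. Sheu, S. C. Fang and W. Xing, Double well potential
function and its optimization in the $n$-dimensional real space: part II, J. Ind.
Manag. Optim. 13 (2017), 1307--1328.

\bibitem{ZP} L. Zeng and T. K. Pong, $\rho$-regularization subproblems: strong
duality and an eigensolver-based algorithm, arXiv:2109.01829.
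\end{thebibliography}

\end{document}
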